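# Stochastic Interpolants Can Be Sampled with $d^{1/2+o(1)}$ Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic interpolant connects two arbitrarily coupled distributions on $\mathbb R^d$. Existing guarantees for sampling a general interpolant use at least linearly many network evaluations in $d$. We show that $d^{1/2+o(1)}$ evaluations suffice when the displacement between the endpoints is $O(\sqrt d)$, and that the exponent $1/2$ is optimal. The interpolation may be any function that is analytic in time. We assume no spatial regularity of the data, the velocity, the score or their estimates. For each $\kappa>0$, inverse-polynomial $L^2$ accuracy gives $d^{1/2+\kappa}$ evaluations. Inverse-quasipolynomial accuracy gives $\widetilde O(\sqrt d)$, with polylogarithmic dependence on the total variation error. The proof has two main ingredients. An entropy inequality limits how often the flow can be stiff, and an adaptive schedule based on the involution principle produces the correct law even when it fails to detect an inaccurate step.

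## 1. Introduction

Stochastic interpolants (Albergo and Vanden-Eijnden, 2023; Albergo et al., 2025) let the user choose the source, the target, their coupling and the path between them. Diffusion models are the special case of a Gaussian source independent of the data. In either setting, the cost of a sample is the number of evaluations of the learned fields.

Liu et al. (2025a) gave a discrete-time analysis of the general framework. For displacement $D$ between the endpoints, their sampler takes $\widetilde O((d^2+dD^2)/\varepsilon^2)$ steps. They asked for better dependence on $d$, for better dependence on $\varepsilon$, and for an analysis of ODE-based generation. Behind all three is one question:

<p align="center"><b>How many evaluations does it take to sample a general stochastic interpolant?</b></p>

For diffusion models the answer is now known to be $\widetilde\Theta(\sqrt d)$ (Xun and Price, 2026; Chen et al., 2026b; Wang and Zhang, 2026). The upper bounds choose the step size from the Frobenius norm of the posterior covariance. This norm can be estimated locally, and a martingale identity bounds its time integral.

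That identity holds because a diffusion reveals a fixed signal with increasing precision. In a general interpolant the signal moves, information can be lost as well as gained, and the posterior covariance can stay large throughout. We therefore need another measure of stiffness. The one we find involves the velocities of individual latent paths, which the sampler cannot observe. So we also need a sampler that can adapt without certifying the accuracy of its steps.

**Our contributions.**

(i) We sample general stochastic interpolants with nearly $\sqrt d+D$ evaluations of $L^2$-accurate fields (Theorem 4.3). For $D=O(\sqrt d)$, this determines the optimal exponent of $d$ (Corollary 4.4). To our knowledge, it is the first bound sublinear in $d$ for general Gaussian-noise interpolants without spatial regularity assumptions.

(ii) We show that stiffness, measured in a norm adapted to the posterior, is controlled by second differences of the entropy. These differences telescope (Lemmas A.2 and A.3).

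(iii) We design an adaptive schedule whose correctness follows from a balance of probability mass and does not require tracking the exact trajectory (Section 5).

## 2. Related Works

**Stochastic Interpolants.** Liu et al. (2025b) analyze the Euler and Heun methods for the interpolant ODE. Gentiloni Silveri et al. (2026) and Han (2026) study discretization of Brownian interpolants. Guan et al. (2026) obtain nearly linear dependence on $d$ when a displacement moment is held fixed.

**Query Complexity of Diffusion Models.** Benton et al. (2024) proved a nearly linear bound, and Chen et al. (2026a) made its accuracy dependence polylogarithmic. Gatmiry et al. (2026) approximate the probability flow by polynomials. The closest works are Chen et al. (2026b) and Wang and Zhang (2026). We share with them adaptive subdivision, local analytic continuation of the flow and random perturbation of query points. Our lower bound is a direct reduction to Xun and Price (2026).

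**Reversible Constructions.** Checking a numerical step by reversing it comes from constrained Monte Carlo (Zappa et al., 2018). Our rule for combining long and short steps is a probabilistic version of the involution principle of Garsia and Milne (1981).

## 3. Preliminaries: Stochastic Interpolants

Let $(x_0,x_1)$ have an arbitrary joint law, and let $z\sim\mathcal N(0,\mathrm{Id})$ be independent of it. We consider
$$x_t=I(t,x_0,x_1)+\gamma(t)z,\qquad \gamma(t)=\gamma_0t^\alpha(1-t)^\beta,\quad \gamma_0>0,\ \alpha,\beta\in[0,1],$$
where $I$ equals $x_0$ at $t=0$ and $x_1$ at $t=1$. This family contains both noise scales treated by Liu et al. (2025a), as well as constant noise. Write $\rho_t$ for the density of $x_t$. The velocity and score are
$$b(t,x)=\mathbb E[\dot x_t\mid x_t=x],\qquad s(t,x)=\nabla\log\rho_t(x).$$
They satisfy $\partial_t\rho_t+\nabla\cdot(\rho_tb)=0$.

Fix $0<t_-<t_+<1$. A sampler receives one draw from $\rho_{t_-}$, evaluates estimates $\hat b,\hat s$ at points of its choice, and must approximate $\rho_{t_+}$. We count evaluations and allow exact real arithmetic.

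**Connection with Diffusion Models.** Take $x_0=0$, $I=tx_1$ and $\gamma^2=t(1-t)$. Then $x_t/t=x_1+\sigma z$ with $\sigma^2=(1-t)/t$. If $s_\sigma$ is the score of $x_1+\sigma z$, then
$$s(t,x)=t^{-1}s_\sigma(x/t),\qquad b(t,x)=x/t+s(t,x)/2.\tag{1}$$

**Previous Theoretical Results.** We use the following case of the main theorem of Xun and Price (2026).

**Proposition 3.1.** *There is $c>0$ such that the following holds for all large $d$ and all $e_0\in(0,1]$. There is a family of laws $\pi$, each the convolution of a law on $[-1,1]^d$ with $\mathcal N(0,\mathrm{Id}/16)$, together with estimates satisfying $\sigma^2\mathbb E|\hat s_\sigma-s_\sigma|^2\le e_0^2$ for all $\sigma>0$. Put $H_0=\log(4d/e_0)$. Every algorithm making at most $cd/(\sqrt{dH_0}+H_0)$ queries has total variation error at least $0.9$ on some member of the family.*

## 4. Main Results

**Assumption 4.1.** We have $\mathbb E|x_0|^2<\infty$. There are a random variable $\Gamma=\Gamma(x_0,x_1)$ and a known $D>0$ such that $\mathbb Ee^{\Gamma/D}\le2$ and
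$$|\partial_t^jI(t,x_0,x_1)|\le j!\,\Gamma\qquad(j\ge1,\ t\in[0,1]).$$

For linear interpolation, take $\Gamma=|x_0-x_1|$. For trigonometric interpolation, take $\Gamma=\frac\pi2(|x_0|+|x_1|)$. In both cases, every coupling of two laws on $[-1,1]^d$ has $D=O(\sqrt d)$.

**Assumption 4.2.** The estimates are measurable, and for each $t\in[t_-,t_+]$,
$$\gamma_0^{-2}\,\mathbb E|\hat b-b|^2(t,x_t)+\gamma(t)^2\,\mathbb E|\hat s-s|^2(t,x_t)\le\mathcal E^2.$$

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, let $k\ge1$ be an integer, and put*
$$G=\log\frac1{t_-(1-t_+)},\qquad P=\frac{(d+D/\gamma_0)G}{\varepsilon}.$$
*There is a sampler, depending only on $d,D,\gamma,t_\pm,\varepsilon,k$, whose output is within total variation $\varepsilon$ of $\rho_{t_+}$ whenever Assumptions 4.1 and 4.2 hold with $\mathcal E\le P^{-Ck^2}$. Its expected number of evaluations is at most*
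$$C\Big(\sqrt d+\frac D{\gamma_0}\Big)\,G\,P^{C/k}(\log P)^C.$$

Taking $k=\lceil\log P\rceil$ makes $P^{C/k}$ a constant. An inexact initial law adds at most its total variation distance from $\rho_{t_-}$ to the error.

To state optimality, consider linear interpolants with $\gamma^2=t(1-t)$ and $D=C_0\sqrt d$, for a large constant $C_0$. Take $t_-=1-t_+=d^{-2}$ and $\varepsilon=0.1$. Let $Q(d,\mathcal E)$ be the least worst-case expected number of evaluations over all samplers.

**Corollary 4.4.** *For large $d$ and $e^{-d}\le\mathcal E\le1$,*
$$Q(d,\mathcal E)\gtrsim\sqrt{d/\log(d/\mathcal E)}.$$
*For each $\kappa\in(0,1)$ and large $d$, we have $Q(d,d^{-C/\kappa^2})\le d^{1/2+\kappa}$. Moreover, $Q(d,e^{-C\log^3d})=\widetilde\Theta(\sqrt d)$.*

The improvement has a price. Liu et al. (2025a) need only two time derivatives and eighth moments, tolerate estimation error of order $\varepsilon$, and bound KL divergence. In the diffusion case, Chen et al. (2026b) reach $\widetilde O(\sqrt d)$ at estimation error of order $\varepsilon d^{-1/4}$, up to logarithms. We do not obtain that level of robustness for general interpolants.

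**Proof Sketch of Theorem 4.3.** After splitting time and rescaling, the process is $X_t=Y_t+Z$, where $Y$ is a random path of speed at most $V$.

**Step One: Bounding the Number of Stiff Intervals.** The flow moves along posterior averages of $\dot Y_t$. Only posterior fluctuations in those directions affect its stability. Their exponential moments at scale $\lambda$ are controlled by $2\mathcal H_t-\mathcal H_{t+\lambda}-\mathcal H_{t-\lambda}$, where $\mathcal H_t$ is the entropy of $X_t$. Summing over a grid of mesh $h$ leaves roughly $h(V^2+V\sqrt d)$ stiff intervals. On the others, a Taylor step is highly accurate. Balancing this count against $1/h$ gives $V+d^{1/4}\sqrt V$.

**Step Two: Adapting without Detecting Stiffness.** A Taylor step may jump over a thin region in which the true trajectory turns. We test only whether the step is reversible and preserves probability mass. This requires information near its two ends. A rejected step is replaced by two half steps. If these reach a point already claimed by a long step, we undo that long step and try the halves again.

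## 5. Schedule Design for Optimal Complexity

We describe the sampler in the normalized setting
$$X_t=Y_t+Z,\qquad \mathbb E|Y_0|^2<\infty,\qquad|\partial_t^jY_t|\le j!\,V\quad(j\ge1,\ t\in[0,1]).\tag{2}$$
Here $V\ge1$, the bounds hold almost surely, and $Z$ is an independent standard Gaussian. In this section and through Appendix C.1, $\rho,b,s$ refer to $X_t$.

**Parameters.** Let $\Lambda\ge\max(\Lambda_0,dV)$ and $L=\log\Lambda$. Let $k\in[k_0,L]$ be odd. Set
$$\delta=\Lambda^{-12},\quad r=\delta^8,\quad\theta=\Lambda^{-c_1},\quad\eta=\Lambda^{-c_2k},\quad\zeta=\Lambda^{-c_3k^2},$$
$$q=\theta^{-1/k},\qquad B=V^2+V\sqrt d.$$
We assume $\mathbb E_{\rho_t}(|\hat b-b|^2+|\hat s-s|^2)\le\Lambda^{-2c_4k^2}$ for all $t$. The absolute constants $c_1,c_2,c_3,c_4,k_0,\Lambda_0$ are chosen large, in that order.

Let $K$ be the power of two in $[4L^3q,8L^3q)$. Then $q\ge e^{c_1}$ and $K\le\Lambda/4$. Let $h_{\max}$ and $h_{\min}$ be the largest powers of two with $Kh_{\max}\le B^{-1/2}$ and $Kh_{\min}\le\Lambda^{-2}$. We use the dyadic subintervals of $[0,1]$ with lengths in $[h_{\min},h_{\max}]$. There are at most $\Lambda^3$ of them.

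**Local Test.** Expand the flow of $b$ as $\Phi_{t,t+\sigma}(x)=x+\sum_{j\ge1}a_j(x)\sigma^j$. Put
$$M_j=\nabla a_j,\qquad N_0=\mathrm{Id},\qquad N_j=-\sum_{i=1}^jM_iN_{j-i}.$$
Thus the $N_j$ are the Taylor coefficients of the inverse Jacobian. Write $\langle\cdot\rangle$ for expectation given $X_t=x$, and set $z=x-Y_t$ and $\tilde z=z-\langle z\rangle$.

For an interval of length $h$, put $H=qh$. The local test at $(t,x)$ asks that, for $1\le j\le k$,
$$H^j|a_j|\le1,\quad\langle(H^j\tilde z\cdot a_j)^{k+1}\rangle\le1,\quad H^j|M_j\xi|\le\Lambda^3,\quad H^j|N_j\xi|\le\Lambda^3.\tag{3}$$
The vector $\xi$ is a standard Gaussian drawn once per move. In every comparison made by a move, the threshold is multiplied by an independent uniform variable on $[1,2]$.

**Moves.** Fix an interval $[t,t']$ of length $h$. Let $T(x)=x+\sum_{j\le k}a_j(x)h^j$ be the Taylor map from $t$ to $t'$, and let $T'$ be the corresponding map from $t'$ to $t$.

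An approximate inverse $S(y)$ of $T$ is computed by
$$x^{(0)}=T'y,\qquad x^{(i+1)}=x^{(i)}+x^{(0)}-T'(Tx^{(i)}),\qquad 0\le i<m=\lceil4c_2k\rceil.$$
At each iterate, require first $|x^{(i)}-x^{(0)}|\le r$ and then $|Tx^{(i)}-y|\le r$. At the end, require $|Tx^{(m)}-y|\le\eta^3$. If a requirement fails, stop and leave $S(y)$ undefined. Otherwise $S(y)=x^{(m)}$. Define $S'$ by exchanging $T$ and $T'$.

Call $y$ *linked* if the following checks succeed, in order.

1. The point $\tilde x=S(y)$ is defined.
2. The local test passes at $(t,\tilde x)$ and at $(t',y)$.
3. The point $S'(T'y)$ is defined, and $|S'(T'y)-y|\le\eta$.
4. We have $|\nabla T'(y)\nabla T(\tilde x)\xi-\xi|\le r$.

There are two moves.

- **Forward** from $x$ succeeds if $Tx$ is linked and $|S(Tx)-x|\le\eta$. It then moves to $Tx$.
- **Backward** from $y$ succeeds if $y$ is linked. It then moves to $S(y)$.

A failed move stays at its starting point and time. Every move, successful or not, ends by adding independent $\mathcal N(0,\theta^2\mathrm{Id})$ noise.

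These are the *exact* moves. The *implemented* moves compute all quantities from $\hat b,\hat s$ by Lemma B.3. They also add fresh $\mathcal N(0,\zeta^2\mathrm{Id})$ noise to each computed value of $T$ or $T'$.

**Adaptive Schedule.** To *cross* an interval $J$, use the implemented moves as follows.

1. Try Forward on $J$. If it succeeds, return. If it fails and $|J|=h_{\min}$, abort.
2. Cross the left half of $J$, and then the right half.
3. Try Backward on $J$. If it succeeds, go to line 2. If it fails, return.

The sampler crosses the intervals of length $h_{\max}$ from left to right. It aborts after $\Lambda^5$ moves.

Line 3 prevents collisions. A linked point already receives its full probability mass from line 1, so mass arriving through the half steps must be sent elsewhere.

**Theorem 5.1.** *Started from $\rho_0$, this sampler aborts with probability $O(\Lambda^{-2})$. The subprobability law $\nu$ of its output satisfies $\|(\nu-\rho_1)_+\|=O(\Lambda^{-9})$. Each move costs $k^{O(1)}$ evaluations, and the expected number of moves is*
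$$O\big(L^3\Lambda^{c_1/k}\,(V+d^{1/4}\sqrt V)\big).$$

**Effect of the Coupling.** For constant noise, Theorem 5.1 applies directly. A linear interpolant whose displacement is bounded by a constant multiple of its noise scale then needs only $d^{1/4+o(1)}$ evaluations.

## 6. Conclusion and Future Directions

With sufficiently accurate fields and displacement $O(\sqrt d)$, arbitrary couplings and analytic paths have the same dimension exponent as diffusion models. Three questions remain open. Can $\widetilde O(\sqrt d)$ be reached at one fixed polynomial accuracy? Can analyticity in time be weakened to two derivatives? Is linear dependence on $D$ necessary when $D\gg\sqrt d$? Our constants are large, and we make no claim of practical speedup.

# Appendices

- **Appendix A** proves the entropy bound and the local regularity of the flow.
- **Appendix B** analyzes the moves on one interval.
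- **Appendix C** proves the results of Sections 4 and 5.

## Notations

We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the total mass norm of a measure. Dot products of complex vectors are bilinear. The notation $\mathrm{poly}$ means $\Lambda^{O(1)}$. The exponents in $\mathrm{poly}$ and $\Lambda^{O(k)}$ do not depend on $c_1,\dots,c_4$.

At a fixed $(t,x)$, let $\|F\|_p$ be the posterior $L^p$ norm, and put
$$\|F\|_\psi=\inf\{a>0:\langle e^{|F|/a}\rangle\le2\}.$$
We use the standard bound $\|F\|_p\lesssim p\|F\|_\psi$. By Jensen's inequality, $\langle e^{|F|}\rangle\le A$ with $A\ge2$ implies $\|F\|_\psi\le\log_2A$.

## A. Bounding the Velocities and Scores

### A.1. The posterior norm

Fix $(t,x)$. Put $u_j=\partial_t^jY_t/j!$, so $|u_j|\le V$, and define
$$\Delta(\sigma)=\sum_{j\ge1}u_j\sigma^j,\qquad\ell(\sigma,w)=-\tilde z\cdot w+z\cdot\Delta-\tfrac12(w-\Delta)\cdot(w-\Delta).$$
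Expanding the Gaussian kernel gives
$$\rho_{t+\sigma}(x+w)=\rho_t(x)e^{-\langle z\rangle\cdot w}\langle e^\ell\rangle,\tag{4}$$
$$b(t+\sigma,x+w)=\frac{\langle\Delta'e^\ell\rangle}{\langle e^\ell\rangle},\qquad s(t+\sigma,x+w)=-\frac{\langle(z+w-\Delta)e^\ell\rangle}{\langle e^\ell\rangle}.\tag{5}$$
Under the posterior, $z$ has all exponential moments. The expectations in (4) and (5) are therefore holomorphic for $|\sigma|<1$ and $w\in\mathbb C^d$. The real field $b$ is smooth and bounded by $V$. Its flow exists and satisfies Liouville's identity
$$\rho_{t+\sigma}(\Phi_{t,t+\sigma}x)\det\nabla\Phi_{t,t+\sigma}(x)=\rho_t(x).\tag{6}$$

Let
$$W=\frac{|z|}{\sqrt d}+\sum_{j\ge1}2^{-j}\frac{|z\cdot u_j|}V.$$
Call $(t,x)$ *typical* if $\langle e^W\rangle\le1/\delta$.

**Lemma A.1.** *With $\rho_t$-probability $1-O(\delta)$, we have $\langle e^{2W}\rangle\le1/\delta$. When this holds at $x$, every point within $\delta^7$ of $x$ is typical at time $t$.*

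*Proof.* Unconditionally, $z$ is a standard Gaussian independent of the $u_j$. Jensen's inequality for the weights $2^{-j}$ and Cauchy–Schwarz give $\mathbb Ee^{2W}=O(1)$. Markov's inequality proves the first claim.

A shift by $|w|\le\delta^7$ changes $W$ by at most $2\delta^7$. It multiplies the posterior density by $e^{-z\cdot w}/\langle e^{-z\cdot w}\rangle\le2e^{W/2}$. The new exponential moment is at most $3\langle e^{3W/2}\rangle\le3\delta^{-3/4}\le1/\delta$. ∎

Define a norm on $\mathbb C^d$, depending on $(t,x)$, by
$$|w|_*=|w|+\|\tilde z\cdot w\|_\psi.$$
At a typical point,
$$\|W\|_\psi\lesssim L,\qquad|w|\le|w|_*\le CL\sqrt d\,|w|\le\Lambda|w|,\qquad|s(t,x)|\le\Lambda.\tag{7}$$
For $0<\lambda\le B^{-1/2}$, call a typical point *$\lambda$-good* if
$$\lambda\langle|u_1|_*\rangle\le4.$$
Here the deterministic norm $|\cdot|_*$ is applied to the random vector $u_1$. By (7), every typical point is $\lambda$-good when $\lambda\le\Lambda^{-2}$.

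### A.2. The entropy bound

**Lemma A.2.** *For every dyadic $h\le h_{\max}$,*
$$\sum_{t\in h\mathbb Z\cap[0,1)}\mathbb P\big((t,X_t)\text{ is not }Kh\text{-good}\big)\le8BK^2h+O(\delta/h).$$

*Proof.* Put $\lambda=Kh$, so $\lambda V\le1$. For a fixed vector $u$, let
$$f(u)=\log\langle e^{\lambda\tilde z\cdot u}\rangle+\log\langle e^{-\lambda\tilde z\cdot u}\rangle.$$
Both summands are nonnegative. Hence $\langle e^{\lambda|\tilde z\cdot u|}\rangle\le2e^{f(u)}$, and $\lambda\|\tilde z\cdot u\|_\psi\le1+f(u)/\log2$. A typical point is therefore $\lambda$-good if $\varphi(t,x):=\langle f(u_1)\rangle\le1$. By Markov's inequality, it suffices to bound $\sum_t\mathbb E\varphi(t,X_t)$.

By (4),
$$f(u)=\log\rho_t(x+\lambda u)+\log\rho_t(x-\lambda u)-2\log\rho_t(x)+\lambda^2|u|^2.$$
Let $\mathcal H$ denote differential entropy. All entropies and cross-entropies below are finite, by the second moment assumption and the Gaussian smoothing. Cross-entropy is at least entropy, so
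$$\mathbb E\varphi(t,X_t)\le2\mathcal H(X_t)-\mathcal H(X_t+\lambda\dot Y_t)-\mathcal H(X_t-\lambda\dot Y_t)+\lambda^2V^2.\tag{8}$$

We next use a simple form of the entropy continuity of Polyanskiy and Wu (2016). If $(U,U')$ is independent of $Z$ and $|U-U'|\le a\le1$, then
$$|\mathcal H(U+Z)-\mathcal H(U'+Z)|\le2a\sqrt d.\tag{9}$$
To see this, let $p$ be the density of $U+Z$. Jensen's inequality gives
$$\log p(x+w)\ge\log p(x)+w\cdot\nabla\log p(x)-|w|^2/2.$$
Also $\mathbb E_p|\nabla\log p|^2\le d$. Thus
$$\mathcal H(U'+Z)\le-\mathbb E\log p(U'+Z)\le\mathcal H(U+Z)+a\sqrt d+a^2/2,$$
and symmetry gives (9).

Extend $Y$ linearly outside $[0,1]$, and write $\mathcal H_t=\mathcal H(X_t)$. Since $|Y_{t\pm\lambda}-Y_t\mp\lambda\dot Y_t|\le V\lambda^2$, equations (8) and (9) give
$$\mathbb E\varphi(t,X_t)\le2\mathcal H_t-\mathcal H_{t+\lambda}-\mathcal H_{t-\lambda}+\lambda^2(V^2+4V\sqrt d).$$
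Because $\lambda=Kh$, the second differences telescope to at most $2K$ increments of the form $\pm(\mathcal H_{t+\lambda}-\mathcal H_t)$. Each is at most $2\lambda V\sqrt d$ by (9). The sum over $t$ is therefore at most $8B\lambda^2/h$. ∎

### A.3. Bounds on the local flow

**Lemma A.3.** *Suppose $(t,x)$ is $\lambda$-good. The fields in (5) are holomorphic on*
$$\Omega=\{|\sigma|<\lambda L^{-3},\ |w|_*<L^{-2}\}.$$
*On this set, $\langle e^{L|\ell|}\rangle\le2$, $|b|_*\lesssim1/\lambda$ and $|b|+|s|\lesssim\Lambda$.*

*Start the flow at $(t+\sigma_0,x+w)$, with $|\sigma_0|\le\lambda L^{-3}/4$ and $|w|_*<L^{-2}/2$. It is holomorphic in $w$ and in elapsed times of modulus less than $\lambda L^{-3}/2$. In the norm $|\cdot|_*$, its displacement is $O(L^{-3})$ and its Jacobian is within $O(1/L)$ of the identity.*

*Proof.* For $|\sigma|\le1/2$, we have $|\Delta|\le2V|\sigma|$ and $|z\cdot\Delta|\le2V|\sigma|W$. Since $\lambda V\le1$, it follows that $\|\ell\|_\psi\lesssim L^{-2}$ on $\Omega$. Hence $\langle e^{L|\ell|}\rangle\le2$ and $|\langle e^\ell\rangle-1|\le1/2$. Holomorphy and the Euclidean bounds follow from (5) and (7).

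Since $|u_1|_*\le\Lambda^2$, Hölder's inequality gives
$$\langle|u_1|_*e^{|\ell|}\rangle\le2\big\||u_1|_*\big\|_{L/(L-1)}\le2\langle|u_1|_*\rangle^{1-1/L}\Lambda^{2/L}\lesssim1/\lambda.$$
Also $|\Delta'-u_1|_*\lesssim L\sqrt d\,V|\sigma|\lesssim1/\lambda$, because $\lambda^2V\sqrt d\le1$. Thus $|b|_*\lesssim1/\lambda$.

Cauchy's estimate bounds the operator norm of $\nabla b$, with respect to $|\cdot|_*$, by $O(L^2/\lambda)$ on $|w|_*\le3L^{-2}/4$. Picard iteration and Grönwall's inequality give the remaining claims. ∎

**Corollary A.4.** *At a typical $(t,x)$, the fields are holomorphic and $O(\Lambda)$ for $|\sigma|,|w|<\Lambda^{-4}$. Within distance $\Lambda^{-5}$ of $x$, the following quantities and their first two spatial derivatives are bounded by $\Lambda^{O(k)}$: the coefficients $a_j,M_j,N_j$ for $j\le k$, the displacement of either Taylor map starting at $t$, and $\langle(\tilde z\cdot u)^{k+1}\rangle$ for fixed $|u|\le4$. The last quantity is also $\Lambda^{O(k)}$-Lipschitz in $u$.*

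*Proof.* Apply Lemma A.3 with $\lambda=\Lambda^{-2}$, followed by (7) and Cauchy's estimate. For the moments, apply Cauchy's estimate to the following consequence of (4):
$$\langle e^{-\tau\tilde z\cdot u}\rangle=\exp\Big(\frac{\tau^2u\cdot u}2+\int_0^\tau u\cdot[s(t,x+vu)-s(t,x)]\,dv\Big).\tag{10}$$
∎

## B. Analysis of One Interval

Fix one of the dyadic intervals $[t,t']$, of length $h$.

### B.1. Exact moves

**Lemma B.1.** *Let $(t_*,x_*)$ be $\lambda$-good, and use its norm $|\cdot|_*$. Suppose $[t,t']\subset[t_*,t_*+\lambda/K]$ and $|\xi|\le\Lambda$. Either exact move succeeds from any point within $L^{-2}/8$ of $x_*$. Before the final noise, its output is within $O(\theta)$ of the exact flow. Both distances are in $|\cdot|_*$.*

*Proof.* We have $H\le\lambda L^{-3}/4$. On the complex ball of radius $L^{-2}/2$ about $x_*$, Lemma A.3 and Cauchy's estimate give
$$H^j|a_j|_*\lesssim L^{-3},\qquad H^j\|M_j\|,\ H^j\|N_j\|\le2\Lambda,\qquad|T-\Phi_{t,t'}|_*\le q^{-k}=\theta.$$
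The same bounds hold in the reverse direction.

At a real point of this ball, the posterior at either time has density at most $2e^{|\ell|}$ relative to that at $(t_*,x_*)$. Its noise vector is $z+w-\Delta$, with $|\Delta|\le1$. By Cauchy–Schwarz, the centered $L^{k+1}$ norm of the noise in direction $u$ is $O(k|u|_*)$. Since $k\le L$, the local tests pass.

On the ball of radius $L^{-2}/4$, both $T'T-\mathrm{Id}$ and $TT'-\mathrm{Id}$ are $O(\theta)$. On the ball of radius $L^{-2}/5$, their derivatives are therefore $O(L^2\theta)$ in the norm $|\cdot|_*$. There $T$ and $T'$ are injective, since their Jacobians are within $O(1/L)$ of the identity.

The iteration defining $S(y)$ has first increment $O(\theta)$ and contraction factor at most $1/\Lambda$. Its limit $u$ satisfies $T'Tu=T'y$, hence $Tu=y$. After $m$ iterations its error is at most $\eta^4$. The same holds for $S'$. This verifies checks 1 and 3 and the extra check in Forward. The quantity in check 4 is at most $\mathrm{poly}\cdot(\theta+\eta^3)\le r$. ∎

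The next lemma does not assume that the point is good. Call $x$ *sound* if $(t,x)$ is typical and, for $j\le k$,
$$H^j|a_j|\le3,\qquad\langle(H^j\tilde z\cdot a_j)^{k+1}\rangle\le3,\qquad H^j\|M_j\|,\ H^j\|N_j\|\le\delta^{-3}.$$

**Lemma B.2.** *At a sound point, $\|\nabla T(x)^{-1}\|\le\mathrm{poly}$ and*
$$\rho_{t'}(Tx)\det\nabla T(x)\ge(1-\delta)\rho_t(x).\tag{11}$$
*The analogous statement holds for $T'$.*

*Proof.* For complex $|\sigma|\le H/\sqrt q$, put
$$w(\sigma)=\sum_{j=1}^ka_j\sigma^j,\qquad M(\sigma)=\mathrm{Id}+\sum_{j=1}^kM_j\sigma^j.$$
Both $|w|$ and $\|\tilde z\cdot w\|_{k+1}$ are $O(q^{-1/2})$. Since $HV\le L^{-3}$, we also have $\|z\cdot\Delta\|_{k+1}\lesssim HVkL\lesssim1/L$. Hence $\|\ell(\sigma,w(\sigma))\|_{k+1}\le1/4$, and the holomorphic function
$$p(\sigma)=\sum_{i=0}^k\frac{\langle\ell(\sigma,w(\sigma))^i\rangle}{i!}$$
satisfies $|p-1|\le1/2$.

By the definition of $N_j$, the matrix $M(\sigma)\sum_{j=0}^kN_j\sigma^j-\mathrm{Id}$ has only terms of degree greater than $k$. Its norm is at most $k^2\delta^{-6}\sqrt\theta\le1/2$. Thus $\|M\|,\|M^{-1}\|\le\mathrm{poly}$ throughout the disc.

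We can therefore define a holomorphic function
$$g(\sigma)=-\langle z\rangle\cdot w(\sigma)+\log p(\sigma)+\log\det M(\sigma),\qquad g(0)=0,$$
with $|\mathrm{Re}\,g|\le\mathrm{poly}$. Through order $k$, the functions $x+w$, $M$ and $p$ agree with the exact flow, its Jacobian and $\langle e^\ell\rangle$, respectively. Equations (4) and (6) show that $g$ vanishes to order $k+1$ at zero. The Borel–Carathéodory inequality and Schwarz's lemma yield
$$|g(h)|\le\mathrm{poly}\cdot(2/\sqrt q)^{k+1}\le\mathrm{poly}\cdot\sqrt\theta\le\delta,$$
where we used $k\le L$.

Since $k$ is odd, $e^v\ge\sum_{i\le k}v^i/i!$ for every real $v$. Also $\det M(h)>0$ by continuity. By (4), the left side of (11) is at least $e^{g(h)}\rho_t(x)$. ∎

Call $\xi$ *faithful* for a matrix $A$ if $|\xi|\le\Lambda$ and $|A\xi|\ge\delta^2\|A\|$. For a fixed $A$, this fails with probability $O(\delta^2)$. Corollary A.4 and the choice of $c_2$ give the following fact.

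**(S)** Suppose $x$ is typical, $|\tilde x-x|\le2\eta$, and (3) holds at $\tilde x$ with its thresholds multiplied by $5/2$. If $\xi$ is faithful for all the $M_j,N_j$ at $x$, or for all of them at $\tilde x$, then $x$ is sound.

### B.2. Implemented moves

**Lemma B.3.** *At each time $t$ there is a set of* reliable *points, of $\rho_t$-probability $1-O(\delta)$, with two properties.*

1. *Every point within $\delta^7$ of a reliable point is typical.*
2. *Within $\delta^7/2$ of a reliable point, the Taylor maps, their derivatives in a given unit direction, and the quantities in (3) for $|\xi|\le\Lambda$ can be computed to error $\delta^2\zeta$. This takes $k^{O(1)}$ evaluations and fails with probability $k^{O(1)}\delta^2$.*

*The procedure does not need to know the reliable point.*

*Proof.* Let $n=\lceil ck^2\rceil$, with $c$ large in terms of $c_3$. Let $U_v$ be the set where either estimate at time $v$ has error greater than $\delta^{-2}\Lambda^{-c_4k^2}$. Then $\rho_v(U_v)\le\delta^4$.

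Let $g$ be a standard Gaussian. Call $x$ reliable if $\langle e^{2W}\rangle\le1/\delta$ and
$$\sum_v\sum_{i=1}^n\mathbb P(x+i\delta^4g\in U_v)\le\delta^2,$$
where $v$ ranges over the times $t+lr\in[0,1]$ with integer $|l|\le n$. For $x\sim\rho_t$, the law of $x+i\delta^4g$ is within $n\delta^4\sqrt d+Vnr$ of $\rho_v$ in total variation. The displayed sum thus has expectation at most $\delta^3$. Markov's inequality and Lemma A.1 prove the probability bound and property 1.

*Values.* For $f\in\{b,s\}$ and $|x'-x|\le\delta^7$, estimate $f(v,x')$ by
$$\sum_{i=1}^n(-1)^{i-1}\binom ni\hat f(v,x'+i\delta^4g),$$
using a fresh $g$. Replacing $x$ by $x'$ changes each query law by at most $\delta^3$. With probability $1-O(\delta^2)$, all queries avoid $U_v$ and $|g|\le\Lambda$.

With the true $f$, the error of this formula is an $n$th finite difference. By Corollary A.4 and Cauchy's estimate, it is at most $C\Lambda\,n!\,\Lambda^{-42n}$. The estimation errors add at most $2^n\delta^{-2}\Lambda^{-c_4k^2}$. For large $c_4$, the total is at most $\Lambda^{-n}$.

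*Coefficients.* Suppose $F$ is holomorphic and $O(\Lambda)$ on $|\sigma|\le\Lambda^{-9}$. Interpolate its values at $0,r,\dots,nr$, each known to error $\Lambda^{-n}$. Use negative nodes for a backward time step. On $|\sigma|\le r$, Hermite's remainder formula bounds the interpolation error by $\Lambda^{-n}$, and the absolute values of the Lagrange polynomials sum to at most $(n+1)2^n$. Cauchy's estimate gives the Taylor coefficients through order $k$ to error $\Lambda^{O(k)-n/2}$.

Apply this successively to the recursion
$$(j+1)a_{j+1}=[\sigma^j]\;b\Big(t+\sigma,\ x'+\sum_{i=1}^ja_i\sigma^i\Big).$$
Lemma A.3 gives $|a_i|\le(2\Lambda^4)^i$. The function on the right therefore has the required holomorphic bound, and its evaluation points stay within $\delta^7$ of $x$. Each of the $k$ stages amplifies errors by at most $\Lambda^{O(k)}$.

Directional derivatives follow from a difference quotient with step $\Lambda^{-n/4}$. The vectors $N_j\xi$ follow from their recursion. The moments follow from (10), by applying the interpolation above to the score. All errors are at most $\Lambda^{O(k^2)-n/4}\le\delta^2\zeta$. The number of evaluations is polynomial in $n$ and $k$. ∎

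A proposed step may land where the estimates are arbitrary. The next lemma shows that such a step is unlikely to pass a reversal check.

**Lemma B.4.** *Let $R$ be any measurable map and $U$ any measurable set. Let $x\sim\rho_t$, let $g$ be an independent standard Gaussian, and let $a\ge0$. Then*
$$\mathbb P\big(x\text{ is sound},\ Tx\in U,\ |R(Tx+ag)-x|\le2\eta\big)\le2\rho_{t'}(U).$$
*The analogous statement holds for $T'$.*

*Proof.* Two distinct sound points within $4\eta$ of each other have distinct images. Indeed, Lemma B.2 and Corollary A.4 give
$$|Tx-Tx'|\ge|x-x'|/\mathrm{poly}-\Lambda^{O(k)}|x-x'|^2>0.$$
If $a=0$, the map $T$ is therefore injective on the event in question, and (11) proves the claim.

If $a>0$, let $\phi_a$ be the density of $ag$. For each $y$, the map $T$ is injective on the sound points within $2\eta$ of $R(y)$. By (11) and a change of variables on that set, the probability is at most
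$$2\iint\mathbf 1_U(y')\rho_{t'}(y')\phi_a(y-y')\,dy'\,dy=2\rho_{t'}(U).\qquad∎$$

**Lemma B.5.** *For $x\sim\rho_t$, the exact and implemented Forward moves can be coupled to have the same decision and output with probability $1-O(\delta)$. For either version, the probability of succeeding while $Tx$ is unreliable is $O(\delta)$. The same holds for Backward, with $y\sim\rho_{t'}$ and $T'y$.*

*Proof.* Throughout, we discard events of total probability $O(\delta)$. We may assume that the starting point is reliable and that $\xi$ is faithful for its matrices $M_j,N_j$. We may also assume that all standard Gaussian draws have norm at most $\Lambda$, and that all computations within $\delta^7/2$ of a reliable point are accurate. The last assumption is valid for adaptively chosen points because each computation uses fresh randomness.

*The landing point.* If implemented Forward succeeds, its point $\tilde x$ is within $2\eta$ of $x$. The local test there was computed accurately, so $x$ is sound by (S).

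Given a reliable $x$, the computed proposal has law within $O(\delta)$ of that of $Tx+\zeta g$. Once its random seeds are fixed, the implemented routine $S$ is a function of this proposal alone. Apply Lemma B.4 with this function as $R$, extended arbitrarily where undefined, and with $U$ the unreliable set at time $t'$. Success with $Tx$ unreliable has probability $O(\delta)$. For the exact move, use $a=0$.

For Backward, check 2 makes $y$ sound. Check 3 then allows the same argument with $T'$ and $S'$.

*Agreement.* We may now assume that $x$ and $Tx$ are both reliable, or, for Backward, that $y$ and $T'y$ are. In Forward, if $|T'Tx-x|>4r$, both versions fail. Otherwise, and always in Backward, the stopping rules in $S$ and $S'$ keep every point at which a Taylor map or local test is computed within $10r$ of these reliable points.

Each computed value of $T$ or $T'$ has error at most $2\Lambda\zeta$. By Corollary A.4, the $O(m)$ iterations and the tests amplify errors by at most $\Lambda^{O(c_2k^2)}$. For large $c_3$, all compared quantities and proposed outputs in the two versions differ by at most $\delta^2\eta^3$.

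Use the same $\xi$ and thresholds in both versions. Each threshold is uniform on an interval of length at least $\eta^3$, so each of the $O(m)$ comparisons disagrees with probability $O(\delta^2)$. The final Gaussian noise then lets us couple the outputs exactly, except with probability $O(\delta)$. ∎

### B.3. Balance of mass

Let $F^+$ and $F^-$ be the subprobability output laws of successful and failed implemented Forward moves started from $\rho_t$. Define $R^+$ and $R^-$ likewise for Backward started from $\rho_{t'}$.

**Proposition B.6.** *We have*
$$\|F^++R^--\rho_{t'}\|+\|F^-+R^+-\rho_t\|=O(\delta).$$

*Proof.* By Lemma B.5, it suffices to consider exact moves. Use the same $\xi$ and thresholds for both moves, and fix them. Let $A$ and $A'$ be the sets on which Forward and Backward succeed.

Let $A_0'$ consist of those $y\in A'$ such that:

- the point $y$ is typical at time $t'$;
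- every point within $4r$ of $T'y$ is typical at time $t$;
- the vector $\xi$ is faithful for the matrices in check 2 and for $\nabla T'(y)\nabla T(\tilde x)-\mathrm{Id}$.

Take $y\in A_0'$ and put $\tilde x=S(y)$. By (S), both $y$ and every point within $2\eta$ of $\tilde x$ are sound. By Lemma B.2 and Corollary A.4, the map
$$u\longmapsto u-\nabla T(\tilde x)^{-1}(Tu-y)$$
is a $1/2$-contraction on that ball. It moves $\tilde x$ by at most $\mathrm{poly}\cdot\eta^3$. There is thus a unique $x=\iota(y)$ in the ball with $Tx=y$, and $|x-\tilde x|\le\eta^2$. In particular, $x\in A$. Put $A_0=\iota(A_0')$, so that $T:A_0\to A_0'$ is a bijection.

Check 4 gives $\|\nabla T'(y)\nabla T(x)-\mathrm{Id}\|\le3\delta^6$. Hence $\det\nabla T'(y)\det\nabla T(x)\le1+\delta$. Since $|T'y-x|\le3r$, equation (7) gives $\rho_t(T'y)\le(1+\delta)\rho_t(x)$. Applying (11) in both directions yields
$$\rho_{t'}(Tx)\det\nabla T(x)=(1+O(\delta))\rho_t(x)\qquad(x\in A_0).\tag{12}$$

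Now average over $\xi$ and the thresholds. The point $S(y)$ does not depend on $\xi$, so faithfulness fails with probability $O(k\delta^2)$. Lemmas B.3 and B.5 then give $\mathbb E\rho_{t'}(A'\setminus A_0')=O(\delta)$.

If $x\in A$, then $|T'Tx-x|\le3r$. When $x$ and $Tx$ are reliable and $\xi$ is faithful, it follows that $Tx\in A_0'$. Uniqueness gives $x=\iota(Tx)$. Thus $\mathbb E\rho_t(A\setminus A_0)=O(\delta)$ as well.

The final noise lets us replace $S(y)$ by $\iota(y)$ at a cost of $\eta^2/\theta\le\delta$ in total variation. After this replacement, (12) proves both balance relations before the final noise. That noise is added on success and on failure, so it convolves each whole sum with $\mathcal N(0,\theta^2\mathrm{Id})$. This changes $\rho_t$ and $\rho_{t'}$ by $O(\theta\sqrt d)=O(\delta)$. ∎

## C. Omitted Proofs in Sections 4 and 5

### C.1. Proof of Theorem 5.1

Ignore the limit of $\Lambda^5$ moves for now. The sampler is a Markov chain whose state is a point and a *site*. A site is either the exit or a specified move on a specified interval. The interval determines the recursive call stack. Let $\mathcal K$ be the transition kernel, with no transitions after an abort or the exit, and let $\mu_0$ be the initial law.

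Let $\mu$ be the finite measure that places a copy of $\rho_t$ at each site, where $t$ is the site's starting time. The exit receives $\rho_1$. Every site except the first is fed by exactly one interval $J$:

- Forward on the left half of $J$ receives failed Forward moves and successful Backward moves on $J$.
- The site reached on returning from $J$ receives successful Forward moves and failed Backward moves on $J$.

On shortest intervals the Backward contribution is absent, which only decreases the inflow. Proposition B.6 therefore gives
$$\|(\mu_0+\mu\mathcal K-\mu)_+\|=O(\delta\Lambda^3)=O(\Lambda^{-9}).\tag{13}$$

**Output law.** For the analysis, thin the chain. Put $\mu'=\mu_0+\mu\mathcal K$. At each arrival, including the first, keep the chain alive with probability $f=\min(1,d\mu/d\mu')$.

Its partial occupation measures satisfy $\nu_0=0$ and $\nu_{i+1}=f\cdot(\mu_0+\nu_i\mathcal K)$. By induction, $\nu_i\le\mu$. Thus the total occupation measure of the thinned chain is at most $\mu$. In particular, it terminates almost surely and makes at most $2\Lambda^3$ moves in expectation. The probability of being killed by thinning is at most $\int(1-f)\,d\mu'=O(\Lambda^{-9})$, by (13).

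At the exit, the occupation bound proves $\|(\nu-\rho_1)_+\|=O(\Lambda^{-9})$. On a shortest interval, every typical point is $Kh_{\min}$-good. Lemmas B.1 and B.5 show that Forward fails there with $\rho_t$-probability $O(\delta)$. All such aborts together have probability $O(\Lambda^{-9})$. By Markov's inequality, the limit on moves is reached with probability $O(\Lambda^{-2})$.

**Number of moves.** Couple each move of the thinned chain to its exact version. Call a run *exceptional* if it is killed, if a coupled pair disagrees, or if a standard Gaussian draw has norm greater than $\Lambda$. By Lemma B.5 and the occupation bound, this has probability $O(\Lambda^{-9})$.

Let $n_J$ count executions of line 2 for $J$. Each begins with a visit to Forward on the left half of $J$, so $\mathbb En_J\le1$. The total number of moves is at most
$$h_{\max}^{-1}+3\sum_Jn_J.$$

Suppose line 2 begins at a $K|J|$-good point on a nonexceptional run. By Lemma B.1, both half steps and the following Backward move succeed. The chain returns to line 2 within $\mathrm{poly}\cdot\theta$ of its starting point, in that point's norm $|\cdot|_*$. For large $c_1$, the accumulated drift stays within the range of Lemma B.1 for at least $1/\delta$ repetitions. Hence $n_J\ge1/\delta$, an event of probability at most $\delta$.

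Outside an event of probability $O(\Lambda^{-9})$, every execution of line 2 therefore begins at a point that is not $K|J|$-good. By the occupation bound and Lemma A.2, the expected number of such executions is at most
$$\sum_{h_{\min}\le h\le h_{\max}}\big(8BK^2h+O(\delta/h)\big)=O(K\sqrt B),$$
where $h$ ranges over powers of two. Also $h_{\max}^{-1}\le2K\sqrt B$. The excluded event contributes $O(\Lambda^{-9}\Lambda^5)$ moves to the actual sampler. Since $K\lesssim L^3\Lambda^{c_1/k}$, the stated bound follows. Lemma B.3 gives the cost per move. ∎

### C.2. Proof of Theorem 4.3

Take $\Lambda=P^{C'}$ for a large constant $C'$. Replace $k$ by the nearest odd integer in $[k_0,\log\Lambda]$. This affects only the constants in the theorem.

**Reduction to constant noise.** Divide $[t_-,t_+]$ into consecutive intervals $[t_i,t_i+l_i]$, with $l_i=\min(t_i,1-t_i)/20$ and the last interval shortened if necessary. There are $O(G)\le\Lambda$ of them.

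On one interval, put $\gamma_*=\gamma(t_i)/2$ and $t=t_i+l_iv$. With an independent standard Gaussian $z'$, define
$$\omega(v)=\sqrt{\gamma(t)^2/\gamma_*^2-1},\qquad Y_v=I(t,x_0,x_1)/\gamma_*+\omega(v)z'.$$
For complex $|v|\le2$, the expression under the square root lies within $2.1$ of $3$. Thus $\omega$ is holomorphic and bounded by $3$ there. Also $l_i/\gamma_*\le1/\gamma_0$. Cauchy's estimate gives
$$|\partial_v^jY_v|\le j!\,\Gamma',\qquad\Gamma'=\Gamma/\gamma_0+3|z'|,\qquad v\in[0,1].$$

The variable $Y_v+Z$ has the law of $x_t/\gamma_*$, and its score is $\gamma_*s(t,\gamma_*x)$. Gaussian conditioning gives
$$\mathbb E[\omega'z'\mid\omega z'+Z]=\frac{\omega\omega'}{1+\omega^2}(\omega z'+Z)=l_i\frac{\dot\gamma}\gamma(\omega z'+Z).$$
Its velocity is therefore $(l_i/\gamma_*)b(t,\gamma_*x)$. The correspondingly rescaled estimates have total squared error at most $\mathcal E^2$.

**Reduction to bounded paths.** Let $p=\Lambda^{-C''k^2}$, and choose $V=O((\sqrt d+D/\gamma_0)\log(1/p))$ so that $\mathbb P(\Gamma'>V)\le p$. For large $C'$ we have $dV\le\Lambda$. Conditioning on $\Gamma'\le V$ gives a model of the form (2). Its marginals $\rho'$ are within $p$ of the original ones.

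Each field has the form $f=\mathbb E[U\mid X_v]$, with $U=\dot Y_v$ or $U=-Z$. Let $f'$ and $f''$ be its versions conditioned on $\Gamma'\le V$ and on $\Gamma'>V$. Put $\chi=\mathbb P(\Gamma'>V\mid X_v)$. Then $f-f'=\chi(f''-f')$ and $\rho'\le2(1-\chi)\rho$. Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E_{\rho'}|f-f'|^2\le4\mathbb E\big[\chi|f''|^2+\chi(1-\chi)|f'|^2\big]\le8\sqrt p\,(\mathbb E|U|^4)^{1/2}.$$
The original squared estimation error grows by at most a factor of two under $\rho'$. For large $C''$ and $C$, the estimates meet the accuracy requirement of Section 5 for the conditioned model.

**Composition.** Run the sampler of Theorem 5.1 on the intervals in order, rescaling between them. If it aborts, stop and output $0$.

By induction, the subprobability input law on each interval exceeds the required marginal by total mass $O(\Lambda^{-8})$. This excess contributes $O(\Lambda^{-8}\Lambda^5)$ expected moves per interval. The total abort probability is $O(G\Lambda^{-2})$, so the final error is at most $\varepsilon$.

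Finally, $V+d^{1/4}\sqrt V\lesssim V+\sqrt d$, and $V\lesssim(\sqrt d+D/\gamma_0)L^3$. Summing the costs over the $O(G)$ intervals proves the theorem. ∎

### C.3. Proof of Corollary 4.4

Here $P=d^{1+o(1)}$. The upper bounds follow from Theorem 4.3, with $k$ a large multiple of $1/\kappa$ and with $k=\lceil\log P\rceil$, respectively.

For the lower bound, take the family in Proposition 3.1 with $e_0=\mathcal E/(2d)$. Set $x_0=0$ and $x_1\sim\pi$. Assumption 4.1 holds with $D=C_0\sqrt d$. Define $\hat s$ and $\hat b$ from $\hat s_\sigma$ by (1). Since $\gamma^2\ge d^{-2}/2$ on $[t_-,t_+]$, Assumption 4.2 holds. Each evaluation uses one query to $\hat s_\sigma$.

The law $\rho_{t_-}$ is within $O(d^{-1/2})$ in total variation of $\mathcal N(0,\gamma(t_-)^2\mathrm{Id})$. The law of $x_{t_+}/t_+$ is within $O(d^{-1/2})$ of $\pi$, because $\pi$ is already smoothed at a constant scale.

Suppose a sampler has error $0.1$ and expected cost at most $Q$. Stop it after $10Q$ evaluations, start it from the Gaussian above, and divide its output by $t_+$. On every member of the family, the resulting error is at most $0.2+o(1)$. Proposition 3.1 forces
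$$10Q>\frac{cd}{\sqrt{dH_0}+H_0},\qquad H_0=\log(8d^2/\mathcal E).$$
Since $H_0=O(d)$, this is the claimed bound. ∎
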